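# A Nearly Linear Time Algorithm for Computing an Arrow-Debreu Market Equilibrium for Linear Utilities with Few Goods or Few Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized strongly polynomial algorithm for exchange markets with linear utilities and arbitrary endowments. Whenever an equilibrium with positive prices exists, it computes one exactly, in an expected $O(m\log m+k^{O(1)})$ arithmetic operations. Here $m$ is the number of nonzero utilities and endowments, and $k$ is the smaller of the number of agents and the number of goods. So if $k$ is at most a small enough fixed power of $m$, the cost has the same order as sorting the input. The exponent of $k$ is large, and we gain nothing when the two sides of the market have comparable size.

The main idea is to guess the choices of many participants at once and to check the guesses on a small sampled market. A learning argument shows that few checks fail.

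## 1. Introduction

We show that an exact equilibrium of a linear exchange market can be found with a nearly linear number of arithmetic operations when the market has few goods or few agents. Jain [9] proved that the problem is solvable in polynomial time. In our bound, $O(m\log m+k^{O(1)})$ in expectation, the polynomial involves only the smaller side of the market. It is added to the cost of sorting the data, and neither term depends on the magnitude of the numbers.

In the exchange model of Walras, every agent sells what she owns and spends the proceeds on the goods she likes best. Arrow and Debreu [1] proved that, under mild conditions, some prices clear the market. Many markets are lopsided: a large population trades a few commodities, or a few firms trade a large number of distinct items. The usual reduction to one good per agent erases this feature, so we work with the market as given.

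Suppose that the goods are few. It is enough to learn one good that each agent likes best at equilibrium, since agents with the same favorite can then be merged. A sample of the agents, weighted by wealth, gives a small market whose equilibrium identifies the favorites of the agents holding most of the money. But if wealth decreases geometrically, each sample decides only a few agents.

We therefore guess the favorites of whole blocks of agents, in decreasing order of their holdings, and let the small market check each block. The guesses come from one estimate for each price ratio, and these estimates need not be consistent with each other. When the favorite of an agent turns out to differ from the guess, it exposes one particular estimate as too high or too low. This happens only $O(k^3\log m)$ times.

## 2. Related Work

Earlier bounds are mostly stated for $n$ agents who own one good each, with $m$ nonzero integer utilities of size at most $U$. Reducing a general market to this form makes $n$ at least as large as its larger side. The ellipsoid algorithm of Jain [9] was followed by an interior point algorithm of Ye [16] and by combinatorial algorithms [6, 7]. Jiang, Lee, Song and Wong [10] obtained $O(mn^2\log(nU))$ operations. Garg and Végh [8] gave a strongly polynomial algorithm with $O(n^9m\log^2n)$ operations. Recent applications still rely on it [3], and we use it for our small markets.

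Markets with a bounded number of goods or agents were studied by Deng, Papadimitriou and Safra [4] and by Devanur and Kannan [5]. The degree of their polynomials grows with $k$. Results closer in form to ours exist for linear programming in low dimension [2, 12] and for unbalanced transportation problems [14]. There the input size is multiplied by a function of $k$. We know of no earlier bound for exchange markets that is nearly linear in $m$ and additive in $k$.

We borrow three ideas. The first is that an edge with enough flow in an approximate solution is tight in the exact one. It is central to Orlin's flow algorithm [13], and our Lemmas 3 and 7 adapt the version that Garg and Végh proved for exchange markets. The others are uniform convergence of samples [15] and the halving argument for bounding mistakes [11].

## 3. Model

Agent $i$ owns $w_{ij}$ units of good $j$ and gets utility $u_{ij}$ from each unit of it. These numbers are nonnegative integers, the largest is $U$, and the input lists the $m$ positive ones. We assume that every agent owns something and likes something, and that every good is owned and liked by somebody.

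An *equilibrium* consists of positive prices $p$ and an allocation of all the goods, in which each agent $i$ spends exactly her income, on goods that maximize $u_{ij}/p_j$.

We count additions, subtractions, multiplications, divisions, comparisons, pointer operations and fair coin tosses. A coin with rational bias takes $O(1)$ expected operations, by generating the binary digits of the bias as needed.

**Theorem 1** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given a market as above whose smaller side has $k$ members, the algorithm returns an exact equilibrium, with its allocation, or correctly reports that no equilibrium with positive prices exists. It uses $O(m\log m+k^c)$ operations in expectation, and all its numbers have length polynomial in the input length.*

Draw an *edge* $i\to j$ when $u_{ij}>0$ and an *arc* $j\to i$ when $w_{ij}>0$. The market is *irreducible* if the resulting directed graph is strongly connected. We assume this of the input until section 9.

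Call the smaller side the *core* $K$, and call the members of the other side *items*. The case $k=1$ is trivial, so let $k\ge2$. For an item $t$ and $v\in K$, let $u_t(v)$ be the utility on the edge between them, or zero if there is none. If $u_t(v)>0$ then $v$ is an *option* of $t$.

A positive vector $x\in\mathbb R^K$ defines a potential $\pi$ on all nodes, with $\pi_v=x_v$ on the core.

- If the core consists of goods, put $\pi_t=\min_v x_v/u_t(v)$ and $z_v=x_v$.
- If the core consists of agents, put $\pi_t=\max_v u_t(v)x_v$ and $z_v=1/x_v$.

The potential of a good is its price. The potential of an agent is what she pays for a unit of utility. Every edge $i\to j$ satisfies $u_{ij}\pi_i\le\pi_j$, and it is *tight* if equality holds. The edge between $t$ and $v$ is tight exactly when $v$ maximizes $u_t(v)/z_v$. We then call $v$ a *best option* of $t$ at $x$.

At $x$, the arc $j\to i$ carries the money $w_{ij}\pi_j$. Market equilibria correspond to the vectors $x$ whose arc flows extend to a nonnegative circulation using only tight edges. We call such an $x$ an equilibrium too.

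The *value* $\mathrm{val}_t(x)$ of an item is the total flow on its arcs. Its *weight* $\omega_t(a)$ at $a\in K$ is $w_{ta}$ if $t$ is an agent, and $u_t(a)\sum_i w_{it}$ if $t$ is a good. There are at most $m$ positive weights, every item has one, and

$$\mathrm{val}_t(x)\ge\omega_t(a)x_a. \tag{1}$$

**Theorem 2 (Garg and Végh [8])** *An irreducible market with rational data has an equilibrium, and one can be computed, together with its circulation, in strongly polynomial time.*

They state this for one good per agent, and the usual reduction gives the form above. For each positive $w_{ij}$, create an agent $(i,j)$ who owns that lot and has utility $u_{ij'}w_{i'j'}$ for the lot $(i',j')$. Irreducibility is preserved. All lots of one good get the same unit price, because a dearer lot would not be sold.

We will use two simple facts throughout. Let $x^*$ be an equilibrium with potential $\pi^*$, and let $x$ be any positive vector. Let $S(x)$ be the set of nodes at which $\pi^*>\pi$. Let $g_t(x)$ be the net flow out of $S(x)$, at $x$, on the arcs of item $t$.

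**Lemma 3** *No edge that is tight at $x$ leaves $S(x)$. Moreover $\sum_t g_t(x)\le0$, and the inequality is strict if some arc leaves $S(x)$.*

Proof: The ratio $\pi^*/\pi$ cannot decrease along an edge that is tight at $x$. This gives the first claim.

The ratio cannot increase along an edge that is tight at $x^*$, so the circulation of $x^*$ enters $S(x)$ only on arcs. Hence, at $x^*$, the arcs leaving $S(x)$ carry at most as much as those entering it. Passing from $x^*$ to $x$ strictly lowers the flow on each leaving arc, and lowers it on no entering arc. Q.E.D.

To *merge at $v$* a set of items that all have the option $v$, replace them by one item with utilities $\max_t u_t(v')/u_t(v)$ for $v'\in K$. If the items are agents, add their endowments. If they are goods, multiply the endowments of each $t$ by $u_t(v)$ and then add them.

**Lemma 4** *At any $x$, the value of the merged item is at least the total value of its members. The option $v$ is best for it if and only if $v$ is best for every member. In that case its arc flows are the sums of theirs, and every best option of a member is best for it. In particular, merging at an option that is best for all members at $x^*$ keeps $x^*$ an equilibrium.*

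Proof: The option $v$ is best for $t$ exactly when $u_t(v')/u_t(v)\le z_{v'}/z_v$ for all $v'$. The other best options are then those giving equality. This proves the claims about options.

For agents, the arc flows add at every $x$. For goods, the price of $t$ is at most $u_t(v)$ times the price of the merged good, with equality when $v$ is best for all members. For the last claim, add the edge flows of the members. Q.E.D.

## 4. Perturbed Market

Number the edges $e=1,2,\dots$, and multiply the utility on edge $e$ by $1+e\theta$. For each $v\in K$, add an item called an *anchor*. Its only option is $v$, with utility $1$, and it has an arc of endowment $\theta$ with every core node. Call the result $\mathcal M(\theta)$. Put

$$V=2mU,\qquad Z=V^{2k+2},\qquad \theta_0=\frac1{2Z^k}.$$

The market $\mathcal M(\theta_0)$ is built in $O(m+k^2)$ operations.

The *norm* of a polynomial is the sum of the absolute values of its coefficients. A nonzero integer polynomial of norm at most $Z^k$ has constant nonzero sign on $(0,\theta_0]$, since its lowest term outweighs all the others there.

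**Lemma 5** *Every market on the core $K$ that contains the anchors of $\mathcal M(\theta_0)$ has a unique equilibrium $x$, up to scaling. In $\mathcal M(\theta_0)$, the tight edges at any $x$ form a forest, so fewer than $k$ items have several best options. Also, for $v\ne v'$, the items with both options have distinct ratios $u_t(v')/u_t(v)$.*

Proof: Every item has an edge and an arc, so the anchors make the market irreducible, and an equilibrium exists.

Suppose $x$ and $x^*$ are equilibria that are not proportional. Scale $x$ so that $S(x)$ contains some but not all of the core. Because of the anchors, the circulation of $x$ sends flow out of $S(x)$. By Lemma 3 it does so only on arcs. So some arc leaves $S(x)$, and conservation gives $\sum_t g_t(x)\ge0$. This contradicts Lemma 3.

A simple cycle of edges, ignoring directions, has length at most $2k$ and contains no anchor. Split it into its two alternating halves and multiply the utilities in each. The two products are different polynomials in $\theta$, because their roots $-1/e$ differ. Their difference has norm at most $2V^k\le Z^k$, so it is nonzero at $\theta_0$. A cycle of tight edges, or two equal ratios, would make such a difference zero. Q.E.D.

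From now on $x^*$ is the equilibrium of $\mathcal M(\theta_0)$, at some fixed scale, and utilities and weights refer to this market. To *settle* an original item is to name one of its best options at $x^*$.

Once all items are settled, we merge those settled at the same option. At most $2k$ items remain, and Theorem 2 gives $x^*$ by Lemmas 4 and 5. The next three sections show how to settle all the items.

## 5. Trial Market

Suppose some items have been correctly settled. The other original items are divided into two sets, $H$ and $R$. Each item of $H$ comes with one of its options, called its *guess*. Put

$$\mu_a=\sum_{t\in R}\omega_t(a),\qquad M(x)=\sum_{a\in K}\mu_ax_a,\qquad \delta=\frac1{12k^7}.$$

For every $a$ with $\mu_a>0$, draw $r$ items of $R$ independently, with probabilities $\omega_t(a)/\mu_a$. Let $c_t$ be the total number of times that $t$ is drawn, divided by the expectation of that number.

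The *trial market* has the core $K$ and the following items:

- the anchors;
- the settled items, merged according to their named options;
- the items of $H$, separately merged according to their guesses;
- each drawn item $t$, with its endowments multiplied by $c_t$.

For a vector $x$ and a matrix $b$, we say that $t\in R$ *passes $(x,b)$ through $v$* if $v$ is a best option of $t$ at $x$ and $u_t(v')/u_t(v)\le b_{vv'}$ for all $v'\ne v$. Let $R(x,b)$ be the set of items of $R$ that pass through no option. The sample is *good* if, for all $x$, $b$ and $a$,

$$\sum_{t\in R}(c_t-1)g_t(x)\le\delta M(x),\qquad \sum_{t\in R(x,b)}(1-c_t)\omega_t(a)\le\delta\mu_a. \tag{2}$$

**Lemma 6** *For every constant $C$, some $r=O(k^3\delta^{-2}\log m)$ makes the sample good with probability at least $1-m^{-C}$.*

Proof: Four kinds of comparison determine the best options of the items of $R$, the set $R(x,b)$, and the part of $S(x)$ in $K\cup R$:

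- one option of an item against another;
- a ratio $u_t(v')/u_t(v)$ against $b_{vv'}$;
- a term in the minimum or maximum defining $\pi_t$ against $\pi^*_t$;
- $x_v$ against $x_v^*$.

These are the signs of at most $4mk$ affine functions of $(x,b)$, in at most $2k^2$ variables. Since $L$ affine functions of $d$ variables have at most $(2L+1)^d$ sign patterns, there are $\exp(O(k^2\log m))$ patterns.

Within one pattern, $g_t(x)=\sum_a g_{ta}x_a$ for constants with $|g_{ta}|\le\omega_t(a)$. So (2) follows from $\exp(O(k^2\log m))$ fixed inequalities of the form

$$\Big|\sum_{t\in R}(c_t-1)h_t\Big|\le\delta\mu_a,\qquad\text{where } |h_t|\le\omega_t(a).$$

Such an inequality is trivial if $\mu_a=0$. Otherwise $t$ is drawn at least $r\omega_t(a)/\mu_a$ times in expectation. Hence $\sum_t c_th_t$ is a sum of at most $kr$ independent terms, each at most $\mu_a/r$ in absolute value, and its mean is $\sum_t h_t$. By Hoeffding's inequality, the probability of a violation is at most $2\exp(-\delta^2r/2k)$. A union bound finishes the proof. Q.E.D.

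**Lemma 7** *Let the sample be good. Take a market that has the equilibrium $x^*$ and whose items include $R$, and multiply the endowments of each $t\in R$ by $c_t$. In the result, take a nonnegative flow that has the arc flows of some $x$ and uses only edges tight at $x$. Suppose its net flow into every node set is at most $\beta$. Then, for each $v\in K$, the edges at $v$ that are not tight at $x^*$ carry at most $\delta M(x)+\beta$ in total.*

Proof: Consider those of these edges that carry flow. They are tight at $x$ and not at $x^*$, so $\pi^*/\pi$ strictly increases along each of them. They all enter $v$ or all leave $v$. Hence, after scaling $x$, the flow and $\beta$ by a common factor, they all enter $S(x)$.

No edge with flow leaves $S(x)$. By Lemma 3 and (2), the net arc flow out of $S(x)$ is at most $\delta M(x)$. So the edges entering $S(x)$ carry at most $\delta M(x)+\beta$. Q.E.D.

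A *trial* draws a sample and solves the trial market by Theorem 2, obtaining $x$ and a circulation. Write $M=M(x)$ and $E=2k^2\delta M$. The trial *fails* if some item obtained by merging items of $H$ has flow more than $\delta M$ on an edge other than its guess. Otherwise it *succeeds*.

After a success, define $b_{vv'}$ as follows. It is the least $b\ge0$ such that the edges between $v$ and the drawn items with $u_t(v')/u_t(v)>b$ carry at most $E$ in total.

**Theorem 8** *Let the sample be good. If the guess of every item of $H$ is its only best option at $x^*$, the trial succeeds. Whatever the guesses are, if the trial succeeds and $a$ maximizes $\mu_ax_a$, then:*

1. *the guess of every $t\in H$ with $\omega_t(a)>\mu_a$ is best at $x^*$;*
2. *if $t\in R$ passes $(x,b)$ through $v$, then $v$ is best for $t$ at $x^*$;*
3. *$\sum_{t\in R(x,b)}\omega_t(a)\le\mu_a/4k^2$.*

Proof: Under the first hypothesis, all the merging keeps $x^*$ an equilibrium. The only tight edge at $x^*$ of a merged item of $H$ is its guess. Lemma 7 with $\beta=0$ shows that the trial succeeds.

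Now suppose only that it succeeds. We replace each merged item of $H$ by its members, giving them their arc flows at $x$. There are two cases.

If the guess is best for the merged item at $x$, it is best for every member. Route the whole value of each member through its guess. By Lemma 4, this only redirects the flow on the other edges, which is at most $(k-1)\delta M$.

Otherwise the merged item has value at most $(k-1)\delta M$, and so do its members together. Route the value of each member through any of its best options at $x$.

All items remain balanced. Each replacement changes the net flow into any node set by at most $2(k-1)\delta M$. Apply Lemma 7, with $\beta=2k(k-1)\delta M$, to the market in which only the settled items are merged. Since $\delta M+\beta\le E$, we get:

$$\text{the edges at } v \text{ that are not tight at } x^* \text{ carry at most } E, \text{ for every } v\in K. \tag{3}$$

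For part 1, note that $M\le k\mu_ax_a$. By (1), $\mathrm{val}_t(x)>\mu_ax_a\ge E$. So $t$ falls under the first case above, and its guess carries more than $E$. By (3) this edge is tight at $x^*$.

For part 2, $v$ is not best at $x^*$ for any item with $u_t(v')/u_t(v)>z^*_{v'}/z^*_v$. So (3) gives $b_{vv'}\le z^*_{v'}/z^*_v$, and the claim follows.

For part 3, consider an edge that carries flow between some $v$ and a drawn item $t\in R(x,b)$. It is tight at $x$, so $u_t(v')/u_t(v)>b_{vv'}$ for some $v'$. Summing over the pairs $(v,v')$ and using (1),

$$\sum_{t\in R(x,b)}c_t\,\omega_t(a)x_a\le k^2E\le2k^5\delta\mu_ax_a.$$

By (2), $\sum_{t\in R(x,b)}\omega_t(a)\le3k^5\delta\mu_a=\mu_a/4k^2$. Q.E.D.

## 6. Guessing the Best Options

Order the core arbitrarily. At the start, mark each original item independently with probability $1/k$.

Fix a pair $v<v'$. An item with both options has the *threshold* $\tau_t=u_t(v')/u_t(v)$. We sort the thresholds of the marked items. Over all pairs there are at most $m$ of these in expectation, so sorting takes $O(m\log m)$ expected operations.

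The marking is *good* if, for every pair, the sorted sequence of all thresholds has no $\lceil 5k\ln m\rceil$ consecutive unmarked members. It is bad with probability at most $mk\cdot m^{-5}\le m^{-3}$.

For each pair we keep an interval $[\ell,h]$, initially $[0,\infty]$, that contains $z^*_{v'}/z^*_v$. The *pivot* of the pair is a median of the marked thresholds in the open interval $(\ell,h)$. If there are none, the pivot is $\ell$. For an item $t$, we say that $v$ *beats* $v'$ if $\tau_t$ is at most the pivot, and that $v'$ beats $v$ otherwise.

To compute the guess of an item, scan its options in order, replacing the current choice whenever the next option beats it. This takes time linear in the number of options. The relation "beats" may have cycles. We need only the fact that an option which beats all the others is the guess.

A *mistake* occurs when an item is settled at an option that is beaten by another of its options. Let $v<v'$ be the two options involved. We *correct* the mistake as follows.

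- If the item was settled at $v$, then $\text{pivot}<\tau_t\le z^*_{v'}/z^*_v$. Set $\ell=\tau_t$.
- If it was settled at $v'$, then $z^*_{v'}/z^*_v\le\tau_t\le\text{pivot}$. Set $h=\tau_t$.

Each item will be used for at most one correction.

**Lemma 9** *If the marking is good and items are settled correctly, there are $O(k^3\log m)$ corrections.*

Proof: Fix a pair. In both cases $\tau_t\in[\ell,h]$, and the new interval still contains $z^*_{v'}/z^*_v$. While $(\ell,h)$ contains marked thresholds, each correction removes at least half of them. So none is left after $O(\log m)$ corrections.

The thresholds are distinct by Lemma 5, so $[\ell,h]$ then contains only $O(k\log m)$ of them. Every later correction uses a different one. Finally, there are fewer than $k^2$ pairs. Q.E.D.

## 7. Solving the Perturbed Market

For each $a\in K$, list the original items with $\omega_t(a)>0$ in nonincreasing order of this weight. Cut the list into *blocks* of $s=\lceil\sqrt m\,\rceil$ positions, where the last block may be shorter. Settled items keep their positions. The first unfinished block of a list is its *current* block.

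At all times, $H$ is the set of unsettled items that occur in some current block at a position other than its last. The set $R$ consists of the other unsettled original items. Until all blocks are finished, we repeat the following *round*.

1. Run a trial. If it fails, break every current block into blocks of one position, and end the round.
2. Among the lists that have a current block, choose $a$ to maximize $\mu_ax_a$. Let $\lambda$ be the weight at the last position of its current block.
3. If $\mu_a<\lambda$, settle each unsettled item of this block at its guess, and declare the block finished.
4. Otherwise, repeatedly draw $t\in R$ with probability proportional to $\omega_t(a)$, and settle it at $v$ if it passes $(x,b)$ through $v$. Stop when $\mu_a$ is at most half of its value at the start of the round.
5. If mistakes occurred in this round, correct one of them and recompute the guesses of the items in $H$.

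In the next three lemmas we assume that the marking and all the samples are good.

**Lemma 10** *Every item is settled correctly, and all items of a finished block are settled.*

Proof: We use induction on the rounds. A list without a current block has $\mu_a=0$, so step 2 maximizes $\mu_ax_a$ over all of $K$.

In step 3, each item of the block has $\omega_t(a)\ge\lambda>\mu_a$, so it cannot be in $R$. If it is unsettled it is therefore in $H$, and part 1 of Theorem 8 applies. Step 4 is correct by part 2. Q.E.D.

**Lemma 11** *There are $O(k^4\log m)$ failed trials and $O(k^5\sqrt m\log^2m)$ rounds.*

Proof: Divide the rounds into *epochs*. An epoch ends with a round that makes a correction, or that settles an item with several best options at $x^*$. By Lemmas 5 and 9 there are $O(k^3\log m)$ epochs.

The pivots are fixed during an epoch, so the rule of section 6 assigns a fixed guess to every item. Call an item *misjudged* if its guess is not its only best option at $x^*$.

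Settling a misjudged item ends the epoch. This holds by definition if the item has several best options. Otherwise it is settled at an option different from its guess. That option does not beat all the others, so a mistake occurs.

When a trial fails, Theorem 8 gives a misjudged item $t\in H$. Charge the failure to a list whose current block puts $t$ into $H$. This block is broken into blocks of one position, and such blocks put no item into $H$. So the list cannot be charged again until all these blocks are finished. By then $t$ has been settled and the epoch has ended. Hence an epoch has at most $k$ failures, and their total number is $F=O(k^4\log m)$.

Now consider a current block of list $a$. Every item of $R$ in this list is at the last position of the block or later, so $\mu_a\le m\lambda$. Items return to $R$ only when a trial fails, so $\mu_a$ does not increase between failures. Thus, while this block is current and no trial fails, list $a$ is chosen at most $\log_2m+2$ times.

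There are at most $m/s+k$ blocks at first, and each failure creates at most $ks$ more. Each failure also restarts the count for at most $k$ blocks. So the number of successful trials is at most

$$(m/s+k+ksF+kF)(\log_2m+2)=O(k^5\sqrt m\log^2m).$$

Q.E.D.

**Lemma 12** *The expected number of operations for computing $x^*$ is $O(m\log m+k^{O(1)})$.*

Proof: Sorting the lists takes $O(m\log m)$ operations. For each $a$ we keep the weights of $R$ in a balanced tree with subtree sums, so a draw takes $O(\log m)$ expected operations. For each merged item we keep its endowments as running sums. We keep each of its utilities as the maximum of a balanced search tree of ratios.

Let $d_t\le2k$ be the number of edges and arcs of item $t$. Moving $t$ between $R$, $H$ and the settled set costs $O(d_t\log m)$. This includes computing its guess and checking for a mistake.

Apart from the effects of failures and corrections, an item moves at most twice, for a total of $O(m\log m)$. A failure or a correction affects at most $ks$ items and positions, so it causes $O(k^2s\log m)$ additional work.

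With these structures, a trial and its matrix $b$ cost $(k\log m)^{O(1)}$, since the trial market has at most $kr+3k$ items.

In step 4, testing an item costs $O(d_t)$ if it has one best option at $x$, and $O(k^2)$ in any case. Fewer than $k$ items have several best options at $x$. By part 3 of Theorem 8, each draw is wasted with probability at most $1/2k^2$. So the wasted draws cost $O(\log m)$ in expectation for each item settled.

By Lemma 11 the total is

$$O(m\log m)+\sqrt m\,(k\log m)^{C}$$

for some constant $C$. The last term is $O(m^{3/4}k^C)=O(m+k^{4C})$. Q.E.D.

## 8. Removing the Perturbation

**Lemma 13** *If the input market is irreducible, an equilibrium of it and its allocation can be computed from $x^*$ in $O(m+k^{O(1)})$ operations.*

Proof: Let $T$ be the forest of edges tight at $x^*$. It has at most $k$ trees, and its items of degree at least two have at most $2k-2$ edges in all.

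In $\mathcal M(\theta)$, impose $u_{ij}\pi_i=\pi_j$ on the edges of $T$. This determines the potentials up to one factor $y_Q$ for each tree $Q$. Clear denominators by multiplying by the product of the utilities on the at most $2k-2$ edges just mentioned. Then $x_v=y_Q\gamma_v(\theta)$ for each core node $v\in Q$, where $\gamma_v$ is a product of at most $2k-2$ perturbed utilities.

Every utility and endowment has norm at most $V$. So an arc with its tail in $Q$ carries $y_Q$ times an integer polynomial of degree at most $2k$ and norm at most $V^{2k}$. There are at most $m+k^2\le V^2$ arcs, so these norms add up to at most $Z$.

Now require the arc flow into each tree to equal the arc flow out of it. These are the stationary equations of a continuous time Markov chain on the trees, and the anchors make the chain irreducible for $\theta>0$. The solution is therefore unique up to scaling.

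By the matrix-tree theorem, we may take $y_Q$ to be the sum, over the spanning arborescences directed toward $Q$, of the products of the rates. This is a principal minor of the Laplacian of the chain. It is positive for $\theta>0$, and it has degree at most $2k^2$ and norm at most $Z^{k-1}$. Let $x(\theta)$ be the resulting vector of polynomials.

Conservation now forces the flow on each edge of $T$, as a signed sum of arc flows. So $x(\theta)$ is an equilibrium with $T$ tight, provided that these flows are nonnegative and no item prefers another option to those in $T$. Each condition says that an integer polynomial of norm at most $Z^k$ is nonnegative. All of them hold at $\theta_0$, where $x(\theta_0)$ is proportional to $x^*$. Hence they hold on all of $(0,\theta_0]$.

Next we show that the ratios of the potentials stay bounded as $\theta\to0$. On an original edge $i\to j$ we have $\pi_i\le\pi_j$. On an original arc $j\to i$, the price $\pi_j$ is at most the income of $i$. She spends this income on goods of bounded supply whose prices are at most $V\pi_i$. So $\pi_j\le B\pi_i$, for some $B$ independent of $\theta$. By irreducibility, all the ratios are bounded.

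Therefore all the polynomials $x_v(\theta)$ have the same order $d$ at zero. Divide the potentials and flows by $\theta^d$ and let $\theta\to0$. The flows through the anchors vanish. So the coefficients of $\theta^d$ form a positive equilibrium of the input market, whose circulation uses only edges of $T$.

To compute it, assign each item to one of its options in $T$. For each pair of core nodes, add up the coefficients of the corresponding arcs, which have degree at most one in $\theta$ before multiplication by $\gamma$. This takes $O(m+k^2)$ operations. The minors take $k^{O(1)}$ operations, by interpolation and Gaussian elimination. The edge flows follow in $O(m)$ operations by removing leaves of $T$, and dividing them by the prices gives the allocation. Q.E.D.

**Corollary 14** *Theorem 1 holds for irreducible markets.*

Proof: As long as the marking and the samples are good, there are $m^{O(1)}$ rounds. With a large enough constant in Lemma 6, they are all good with probability at least $3/4$.

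By Lemmas 12 and 13, the expected cost until termination, or until the first bad marking or sample, is at most some $W=O(m\log m+k^c)$. Abandon the run after $4W$ operations, or if a step is undefined. With probability at least $1/2$, it produces an equilibrium. We check the output in $O(m)$ operations and repeat until the check is passed.

In every run, the data of each trial market are computed directly from $\mathcal M(\theta_0)$ and the numbers of draws, by formulas of polynomial size. Earlier trials affect only which items and options are selected. So the lengths of the numbers do not compound from round to round, and they remain polynomial. Q.E.D.

## 9. General Case

We now drop irreducibility and finish the proof of Theorem 1. Compute the strongly connected components in $O(m)$ operations. At positive prices every arc carries flow, while a circulation carries no flow between components. So if an arc joins two components, there is no equilibrium with positive prices.

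Otherwise each component contains an arc, and hence both an agent and a good. There are at most $k$ components. Each is an irreducible market whose smaller side has at most $k$ members, and we solve it by Corollary 14.

Then we take the components in topological order. We multiply the potentials and flows of each by a factor large enough that $u_{ij}\pi_i\le\pi_j$ holds on all the edges entering it. This takes $O(m)$ operations and gives an equilibrium of the whole market. Theorem 1 follows.

**Corollary 15** *The bound of Theorem 1 also holds for:*

1. *exchange markets as in section 3, with any numbers of agents and goods, in which the agents have at most $k$ distinct utility vectors up to scaling;*
2. *linear Fisher markets with integer data and at most $k$ buyers or at most $k$ goods, in which budgets and supplies are positive, every buyer likes a good and every good is liked.*

Proof: For part 1, group the agents by sorting their normalized utility vectors, in $O(m\log m)$ operations. Replace each group by one of its members, who gets the total endowment of the group. This does not change the equilibrium prices. Divide her bundle greedily among the group according to income, in $O(m)$ operations over all groups.

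For part 2, add money as a good that the buyers own. Add one seller who owns all the other goods and likes only money. This exchange market is irreducible. Its equilibria in which money has price one are the Fisher equilibria. Q.E.D.

## 10. Toward Balanced Markets

The constant $c$ is large, because we solve samples of high polynomial size with a general algorithm. We have not tried to reduce it. For markets whose two sides have comparable size, Theorem 1 does not improve on the known bounds. It would be interesting to obtain a small exponent while keeping the first term nearly linear. We also do not know whether the sampling can be removed at the same cost.
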